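# Exact Asymptotics of Multisample Flow Matching: The Minibatch Bias Goes into the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport is a standard way of pairing noise with data in Flow Matching. Pooladian et al. (2023) proved that the optimal training loss, the straightness and the excess transport cost of the flow all vanish as the batch size $k$ grows, assuming bounded supports and a continuous optimal map. We determine all three at the scale $k^{-2/d}$. In dimension $d\ge5$, for any marginals with a finite moment of order above $2d/(d-2)$, we show that (i) $k^{2/d}$ times the loss converges to a dimensional constant times an explicit integral of the two densities, (ii) the straightness is $o(k^{-2/d})$, and (iii) the excess transport cost is $o(k^{-2/d})$. No regularity of the marginals or of the optimal map is needed. The main step is to prove that nearly optimal matchings of Poisson processes have no mean velocity at any spatial scale.

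## 1 Introduction

Flow Matching fits a vector field to the velocities of segments joining noise samples to data samples. Pooladian et al. (2023) and Tong et al. (2024) choose these segments by solving an assignment problem between two batches of size $k$, a coupling called BatchOT. Theorem 4.2 of Pooladian et al. justifies this choice asymptotically: the optimal loss tends to zero, the flow becomes straight, and its transport cost becomes optimal. That theorem gives no rate, and its hypotheses exclude Gaussian noise and discontinuous optimal maps.

Later work has relaxed the hypotheses (Chen & Levine, 2026) and found rates for finitely supported targets (Boïté et al., 2026; Jeon, 2026). For continuous targets, the general tool is an upper bound: each of the three errors is at most the bias of the minibatch transport cost, which is $O(k^{-2/d})$ for bounded supports and $d\ge5$. This bound does not say which errors are actually that large. The distinction matters, because the optimal loss measures noise in the regression targets, whereas the other two errors remain in a perfectly trained model.

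**Contributions:** We find the limit of $k^{2/d}$ times the optimal loss, under a moment condition alone. We show that the rescaled minibatch bias has the same limit. Thus, for any two densities satisfying the moment condition, the loss absorbs the entire bias to first order, and the flow is asymptotically closer to optimal cost than the coupling it was trained on, by a diverging factor. We also show that the result fails for $d\le4$, that the moment exponent cannot be lowered, and that the $o(k^{-2/d})$ cannot be quantified in this generality.

## 2 Preliminaries

### 2.1 Flow Matching with BatchOT Couplings

Let $q_0,q_1$ be probability measures on $\mathbb R^d$ with finite second moments, and let $q^*$ be an optimal plan for the quadratic cost. Draw independent i.i.d. batches of size $k$ from $q_0$ and $q_1$ and match them optimally, breaking ties measurably. Let $(x_0,x_1)$ be a uniformly chosen matched pair. Set $x_t=(1-t)x_0+tx_1$ and $u_t^k(x)=\mathbb E[x_1-x_0\mid x_t=x]$.

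By the superposition principle (Ambrosio et al., 2008, Thm. 8.2.1), there is a random curve with $\dot\psi_t=u^k_t(\psi_t)$ such that $\psi_t$ has the law of $x_t$ for all $t$. It is the usual flow when the ODE is well posed, and our results hold for every such curve. We study

$$
\begin{aligned}
\mathcal L_k&=\int_0^1\mathbb E|x_1-x_0-u_t^k(x_t)|^2\,dt &&\text{(optimal Joint CFM loss)},\\
S_k&=\int_0^1\mathbb E|u_t^k(\psi_t)|^2\,dt-\mathbb E|\psi_1-\psi_0|^2&&\text{(straightness)},\\
T_k&=\mathbb E|\psi_1-\psi_0|^2-W_2^2(q_0,q_1)&&\text{(excess cost of the flow)},\\
\Delta_k&=\mathbb E|x_1-x_0|^2-W_2^2(q_0,q_1)&&\text{(minibatch bias)}.
\end{aligned}
$$

### 2.2 Stationary Poisson Matching

Let $\omega=(X,Y)$ be two independent Poisson processes of unit intensity on $\mathbb R^d$. An *edge* is a pair $e=(x,y)\in X\times Y$, with displacement $w=y-x$. For a random function $F$ on edges that is jointly stationary with $\omega$, put

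$$\langle F\rangle=\mathbb E\sum_{x\in X\cap[0,1]^d}\ \sum_{y\in Y}F(x,y).$$

We call $F$ a *factor* if it is determined by $\omega$. A *plan* is a jointly stationary $m\ge0$, not necessarily a factor, whose sum at each vertex is at most one. Its *mass* is $\langle m\rangle$ and its *cost* is $\langle m|w|^2\rangle$. Define

$$\beta(\delta)=\inf\{\langle m|w|^2\rangle:\ \langle m\rangle\ge1-\delta\},\qquad \beta_d=\beta(0).$$

For $d\ge5$ this constant is finite (Lemma A.1). Comparison with the nearest neighbor gives $\beta_d\ge\Gamma(1+2/d)\,v_d^{-2/d}>0$, where $v_d$ is the volume of the unit ball.

## 3 Splitting the Minibatch Bias

The three errors add up to the bias. This is the rectification identity of Liu et al. (2023), applied to BatchOT.

**Lemma 3.1.** *The quantities $\mathcal L_k,S_k,T_k$ are nonnegative, and $\mathcal L_k+S_k+T_k=\Delta_k$.*

We can therefore bound $S_k$ and $T_k$ from above by bounding $\mathcal L_k$ from below. This requires showing that the position $x_t$ does not help predict the small random part of a pair's velocity. Since $u^k_t$ depends on $k$ and may oscillate on any scale, we need a statement that is uniform over all measurable predictors.

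**Proposition 3.2.** *Let $d\ge5$, let $P$ be a parallelepiped, and let $P_n=R_nP$ with $R_n\to\infty$. Let $\sigma_n$ be a partial matching of $X\cap P_n$ with $Y\cap P_n$, possibly using extra randomness. Write $[F]_n=|P_n|^{-1}\mathbb E\sum_{e\in\sigma_n}F(e)$, and suppose $[1]_n\to1$. Then $\liminf_n[|w|^2]_n\ge\beta_d$. If $[|w|^2]_n\to\beta_d$, the following also hold.*

*(i) For every matrix $\Theta$ with $\|\Theta\|_{\rm op}\le1$ and all deterministic Borel vector fields $g_n$ with $|g_n|\le1$,*
$$[\,w\cdot g_n(x+\Theta w)\,]_n\to0 .$$

*(ii) Let $H$ be positive definite, $D_t=(1-t)H^{-1/2}+tH^{1/2}$ and $\Theta_t=tD_t^{-1}H^{1/2}$. For all deterministic Borel $g_n:[0,1]\times\mathbb R^d\to\mathbb R^d$,*
$$\liminf_n\int_0^1\Big[\,\big|D_t^{-1}\big(w-g_n(t,x+\Theta_tw)\big)\big|^2\,\Big]_n\,dt\ \ge\ \beta_d .$$

The proof is in App. A.2. A slowly varying mean velocity is impossible, because translating one point cloud would remove it and lower the cost. For a rapidly varying one, we show that $\sigma_n$ differs from an optimal factor essentially only along long alternating paths. After a random rigid motion, an oscillating field averages out along these paths.

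## 4 Exact Asymptotics for BatchOT

For $i=0,1$, let $f_i(x)=\lim_{\varepsilon\to0}q_i(B(x,\varepsilon))/|B(x,\varepsilon)|$. This limit exists in $(0,\infty]$ for $q_i$-almost every $x$. It equals the density on the absolutely continuous part of $q_i$, and $\infty$ on the singular part. With $\infty^{-1/d}=0$, define

$$I(q_0,q_1)=\int\big(f_0(x)f_1(y)\big)^{-1/d}\,dq^*(x,y).$$

**Theorem 4.1.** *Let $d\ge5$, and let $q_0,q_1$ have finite moments of some order $p>2d/(d-2)$. Then $I(q_0,q_1)<\infty$, and as $k\to\infty$:*

*(i) $k^{2/d}\mathcal L_k\to\beta_d\,I(q_0,q_1)$, and $k^{2/d}\Delta_k$ has the same limit;*

*(ii) $k^{2/d}S_k\to0$;*

*(iii) $k^{2/d}T_k\to0$.*

The proof is in App. A.3. Finite fourth moments suffice for every $d\ge5$.

If both marginals have densities, then $I>0$, so $\mathcal L_k/\Delta_k\to1$ and $T_k/\Delta_k\to0$. The last limit proves an asymptotic form of an experimental finding of Pooladian et al. (2023, §6.3), that the cost of the flow approaches the optimum faster than the cost of BatchOT itself.

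### 4.1 Gaussian Noise

Let $q_0=\mathcal N(0,\mathrm{Id})$. If $q_1$ is Gaussian with covariance $\Sigma\succ0$, then $f_1(y)=f_0(x)(\det\Sigma)^{-1/2}$ under $q^*$. A Gaussian integral gives

$$\mathcal L_k\sim2\pi\beta_d\,(1-2/d)^{-d/2}(\det\Sigma)^{1/(2d)}\,k^{-2/d}.$$

Suppose instead that $q_1$ lives on an affine subspace of dimension $d'\ge5$. The normal component of the noise does not affect the assignment, and it can be read off from $x_t$ for $t<1$. Hence $\mathcal L_k$ and $\Delta_k$ equal those of the problem within the subspace, and Theorem 4.1 applies with $d'$ in place of $d$.

### 4.2 Sharpness

**Proposition 4.2.** *Each of the following occurs with $q_0=q_1$.*

*(a) For $d\le4$, there is a compactly supported density with $S_k+T_k\ge ck^{-1/2}\ge ck^{-2/d}$ for all $k$, where $c>0$.*

*(b) For $d\ge5$ and any sequence $\varepsilon_k\to0$, there is a compactly supported density with $S_k+T_k\ge\varepsilon_kk^{-2/d}$ for infinitely many $k$.*

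*(c) For $d\ge5$ and $2\le p<2d/(d-2)$, there is a measure with finite $p$-th moment for which $k^{2/d}(S_k+T_k)$ is unbounded.*

The optimal map in these examples is the identity. In particular, (a) and (b) satisfy the hypotheses of Pooladian et al.

## 5 Related Work

Chen & Levine (2026, Prop. 4.13) prove $\mathcal L_k\le\Delta_k\to0$ under second moments, and Fukumizu et al. (2026) also study the large-batch limit. For a Gaussian source and a finitely supported target, Boïté et al. (2026) show that $\Delta_k$ and $T_k$ are $O(1/k)$. In that setting, Jeon (2026) finds the exact asymptotics of the Wasserstein distance between the averaged plan and $q^*$. There $I=0$, and these results are more precise than ours.

For continuous marginals, the order $k^{-2/d}$ of the empirical cost error is known from Chizat et al. (2020) and Manole & Niles-Weed (2024). We know of no earlier result giving the limit of $k^{2/d}\mathcal L_k$ for continuous marginals, or separating $S_k$ and $T_k$ from $\Delta_k$ for general densities.

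### 5.1 Random Euclidean Matching

When $q_0=q_1$, the bias $\Delta_k$ is the classical bipartite matching cost (Barthe & Bordenave, 2013; Goldman & Trevisan, 2021). The agreement of its limiting constants under different boundary conditions was recently established by Huesmann & Wachtel (2026) and by Xu (2026), who also studies distinct distributions in the plane. We claim no novelty for the limit of $k^{2/d}\Delta_k$ when $q_0=q_1$. Lemma A.5 is a boundary comparison of this kind, which we prove in the form we need.

Several tools are borrowed. Multiscale matching of leftover points follows Dereich et al. (2013) and Fournier & Guillin (2015). Minimizing cost among stationary couplings follows Huesmann & Sturm (2013) and Holroyd et al. (2022). The path structure in Lemma A.2 parallels that of extreme fractional matchings in Bowen et al. (2021). The coordinates in App. A.3.1 are due to Minty (1962), and were used in optimal transport by McCann et al. (2012) and Carlier et al. (2023).

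## 6 Conclusion

In dimension at least five, the $k^{-2/d}$ term of the minibatch bias appears entirely in the training loss, with coefficient $\beta_dI(q_0,q_1)$. Our results concern the exact marginal vector field as $k\to\infty$ with $d$ fixed. They do not give $\beta_d$ in closed form, nor the leading term for targets on curved lower-dimensional manifolds.

## A Theorems and proofs

Write $Q_R=[-R/2,R/2]^d$. A *maximum matching* of two finite sets is one that covers the smaller set. We use $W_2^2$ for finite measures of equal mass, where it is jointly convex and subadditive.

By Fournier & Guillin (2015, Thm. 1), if $d\ge5$ and $\nu_n$ is the empirical measure of $n$ independent samples from a probability measure $\nu$ on a cube of side $s$, then

$$\mathbb E\,W_2^2(n\nu_n,n\nu)\le C_d\,s^2n^{1-2/d}.\tag{1}$$

The same bound follows for matching two independent samples. We also use the mass transport principle: under a stationary rule for sending mass, the intensities of mass sent and mass received are equal.

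### A.1 Proof of Lemma 3.1

Let $\mathcal K=\int_0^1\mathbb E|u^k_t(x_t)|^2dt$. Orthogonality of conditional expectation gives $\mathcal L_k=\mathbb E|x_1-x_0|^2-\mathcal K$. Since $\psi_t$ and $x_t$ have the same law, $S_k+T_k=\mathcal K-W_2^2(q_0,q_1)$. Adding these gives the identity. Jensen's inequality gives $S_k\ge0$, and $T_k\ge0$ because $(\psi_0,\psi_1)$ couples $q_0$ and $q_1$. ∎

### A.2 Proof of Proposition 3.2

#### A.2.1 Optimal stationary plans

**Lemma A.1.** *Let $\sigma_n$ be plans with mass tending to one and bounded cost. Along a subsequence, there is a factor plan $m$ of mass one such that $\langle\sigma_nF\rangle\to\langle mF\rangle$ for every bounded factor $F$, and $\langle m|w|^2\rangle\le\liminf\langle\sigma_n|w|^2\rangle$. For $d\ge5$, the constant $\beta_d$ is finite, is attained by a factor, and equals $\lim_{\delta\downarrow0}\beta(\delta)$.*

*Proof.* Give pairs $(\omega,e)$ the $\sigma$-finite measure $\mathbb E\sum_e\delta_{(\omega,e)}$. The factors $\mathbb E[\sigma_n\mid\omega]$ are bounded in the corresponding $L^\infty$, so they have a weak-$*$ subsequential limit $m$. Translation invariance and the vertex constraints pass to this limit.

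The set $\{x\in[0,1]^d,\ |w|\le M\}$ has finite measure. This gives the claimed convergence when $F$ vanishes for $|w|>M$, and the cost inequality follows by monotone convergence. Edges longer than $M$ carry mass at most $C/M^2$ under both $\sigma_n$ and $m$. The convergence therefore extends to all bounded factors, including $F=1$.

By (1), a cheapest maximum matching in $Q_R$ has expected cost $O(R^d)$. It leaves $O(R^{d/2})$ points unmatched on average. Applying it in every cube of a uniformly shifted grid gives plans with bounded cost and mass tending to one. The remaining claims now follow from the first part. ∎

**Lemma A.2.** *Let $m$ be a plan of mass one and cost $\beta_d$. Almost surely, the edge set $\mathcal G=\{0<m<1\}$ is a union of vertex-disjoint, doubly infinite paths. Moreover $\langle1_{\mathcal G}\rangle\le2$.*

*Proof.* The alternating sum of costs around a cycle $x_1,y_1,\dots,x_j,y_j$ is $2\sum_i(x_{i+1}-x_i)\cdot y_i$. Almost surely this is nonzero for every cycle.

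Suppose $\{m>0\}$ contains a cycle with positive probability, and take a uniformly shifted grid of large cubes. In each cube containing such a cycle, select one and push mass around it in the cheaper direction until an edge is empty. This preserves vertex sums and strictly lowers the cost, a contradiction. So $\mathcal G$ is a forest.

Let $v\le2$ be the intensity of vertices of $\mathcal G$. A finite forest has no more edges than vertices, so counting in $Q_L$ gives
$$\langle1_{\mathcal G}1_{|w|\le M}\rangle(L-2M)^d\le vL^d.$$
Letting $L\to\infty$ and then $M\to\infty$ yields $\langle1_{\mathcal G}\rangle\le v$. The mean degree is thus at most two. Every vertex of $\mathcal G$ has degree at least two, because $m$ sums to one there. Hence all degrees equal two. ∎

#### A.2.2 Vanishing of the mean velocity

**Step 1: a random rigid motion.** Tile space by translates of $P_n$, each carrying an independent copy of the points and their matching. Pull this configuration back by $x\mapsto\tau+Ox$, where $\tau$ is uniform in $P_n$, $O$ is Haar distributed on $SO(d)$, and all choices are independent.

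We obtain a plan, still called $\sigma_n$, with mass $[1]_n$ and cost $[|w|^2]_n$. Its point configuration $\omega$ is a Poisson pair for every value of $(O,\tau)$. Hence $\omega$ is independent of $(O,\tau)$, although $\sigma_n$ need not be. Lemma A.1 gives $\liminf[|w|^2]_n\ge\beta_d$.

Now assume that the cost tends to $\beta_d$. It suffices to prove (i) and (ii) along a subsequence of any given subsequence. We may therefore assume that $\sigma_n$ converges, as in Lemma A.1, to an optimal factor $m$.

For (i), replace $g_n$ by the periodic extension of its restriction to $P_n$. This affects only edges with $|w|>M$ or with $x$ within distance $M$ of $\partial P_n$. It changes the quantity in (i) by at most $C/M+o(1)$ for every $M$, hence by $o(1)$. For periodic $g$, set
$$F_g(e)=Ow\cdot g(\tau+Ox+\Theta Ow).$$
Then $\langle\sigma_nF_g\rangle=[w\cdot g(x+\Theta w)]_n$. Write $g_n=g_n^{\rm lo}+g_n^{\rm hi}$, where $g_n^{\rm lo}=g_n*\mathcal N(0,K^2\mathrm{Id})$.

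**Step 2: low frequencies.** The field $g_n^{\rm lo}$ is bounded by one and is $C/K$-Lipschitz. Take an independent, uniformly shifted grid of side $L\ge1$. For each cube $Q$, with center $x_Q$, let $g_Q=O^\top g_n^{\rm lo}(\tau+Ox_Q)$.

Fix $|s|\le1$ and translate the points of $Y\cap Q$ by $-sg_Q$, treating $Q$ as a torus. Given $O$, $\tau$ and the grid, this is a deterministic measure-preserving bijection. The new configuration is therefore again a Poisson pair.

Keep those edges of $\sigma_n$ whose endpoints lie in one cube, at distance more than one from its boundary. Over the choice of grid, an edge is discarded with probability at most $C(1+|w|)/L$. The discarded edges thus have mass at most $C/L$. By Cauchy–Schwarz, they contribute at most $CL^{-1/2}$ to $\langle\sigma_n|w|\rangle$.

A kept edge has new displacement $w-sg_Q$, and $|w\cdot g_Q-F_{g_n^{\rm lo}}(e)|\le C|w|L/K$. The kept edges form a plan for the new configuration, so for large $n$,
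$$\beta(C/L)\le\langle\sigma_n|w|^2\rangle-2s\langle\sigma_nF_{g_n^{\rm lo}}\rangle+s^2+C(L^{-1/2}+L/K).$$
Use both signs of $s$. Let $n$, $K$ and $L$ tend to infinity in that order, and then let $s\to0$. By Lemma A.1,
$$\lim_{K\to\infty}\limsup_n|\langle\sigma_nF_{g_n^{\rm lo}}\rangle|=0.\tag{2}$$

**Step 3: decorrelation of high frequencies.** Fix $K$ and $M$, and let $F=F_{g_n^{\rm hi}}1_{|w|\le M}$, so that $|F|\le2M$. The field $g_n^{\rm hi}$ has mean zero over a period, and $m$ is independent of $(O,\tau)$. Hence
$$\langle mF\rangle=0.\tag{3}$$

We use the following fact (Stein, 1993, Ch. VIII, §3.2, Thm. 2). If a compact connected real-analytic submanifold of Euclidean space lies in no affine hyperplane, then every measure with a smooth density on it has Fourier transform $O((1+|\Xi|)^{-\alpha})$ for some $\alpha>0$. This applies to $SO(d)\subset\mathbb R^{d\times d}$, because $\operatorname{tr}(\Xi^\top O)$ has variance $|\Xi|^2/d$, with $|\Xi|$ the Frobenius norm.

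Consider fixed edges $e,e'$ of length at most $M$ with $|x-x'|\ge\Lambda>2M$. Parseval's identity in $\tau$ gives
$$\mathbb E[F(e)F(e')]=\sum_\xi\big(1-e^{-K^2|\xi|^2/2}\big)^2\,\mathbb E\Big[(Ow\cdot\hat g_n(\xi))\,\overline{(Ow'\cdot\hat g_n(\xi))}\,e^{i\operatorname{tr}(\Xi_\xi^\top O)}\Big].$$
Here $\xi$ runs over the dual lattice, $\sum_\xi|\hat g_n(\xi)|^2\le1$, and
$$\Xi_\xi=\xi(x-x')^\top+\Theta^\top\xi(w-w')^\top,\qquad|\Xi_\xi|\ge|\xi|(\Lambda-2M).$$
The factor multiplying $e^{i\operatorname{tr}(\Xi_\xi^\top O)}$ inside the expectation is a quadratic polynomial in $O$, with coefficients at most $CM^2|\hat g_n(\xi)|^2$. Applying the decay estimate to each monomial gives
$$|\mathbb E[F(e)F(e')]|\le\epsilon(\Lambda):=CM^2\sup_{s>0}\frac{(1-e^{-K^2s^2/2})^2}{(1+s(\Lambda-2M))^{\alpha}}.\tag{4}$$
This bound does not depend on $n$, and it tends to zero as $\Lambda\to\infty$.

**Step 4: averaging along paths.** Let $\delta_n=\sigma_n-m$. Lemma A.1, applied to $1_{m=0}$ and $1_{m=1}$, gives $\langle|\delta_n|1_{\mathcal G^c}\rangle\to0$.

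Call a vertex *bad* if it is not covered by an edge of $\sigma_n$ lying in $\{m>0\}$. Bad vertices have intensity $2(1-\langle\sigma_n1_{m>0}\rangle)\to0$. If two edges $e,e'$ of $\mathcal G$ meet at a vertex that is not bad, then $\delta_n(e')=-\delta_n(e)$.

For $e\in\mathcal G$, let $e_{-\ell},\dots,e_\ell$ be the stretch of its path centered at $e_0=e$. The orientation will not matter. By mass transport,
$$\langle1_{\mathcal G}\delta_nF\rangle=\Big\langle\frac{1_{\mathcal G}}{2\ell+1}\sum_{|j|\le\ell}\delta_n(e_j)F(e_j)\Big\rangle.$$
For fixed $\ell$, the stretches containing a bad vertex have vanishing intensity. On all other stretches, $\delta_n(e_j)=(-1)^j\delta_n(e)$. Set
$$\bar F(e)=\frac1{2\ell+1}\sum_{|j|\le\ell}(-1)^jF(e_j).$$
Then (3), $|\delta_n|\le1$ and Cauchy–Schwarz give
$$|\langle\sigma_nF\rangle|\le\big(2\langle1_{\mathcal G}\bar F^2\rangle\big)^{1/2}+o(1).$$

The paths are determined by $\omega$, so we can apply (4) conditionally on $\omega$. It bounds every term of $\bar F^2$ whose two $X$-endpoints are at least $\Lambda$ apart. A path edge with $X$-endpoint $x$ has at most $2|X\cap B(x,\Lambda)|$ path edges closer than this. A second use of mass transport gives
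$$\langle1_{\mathcal G}\bar F^2\rangle\le2\epsilon(\Lambda)+\frac{4M^2}{2\ell+1}\big\langle1_{\mathcal G}\,2|X\cap B(x,\Lambda)|\big\rangle\le2\epsilon(\Lambda)+\frac{16M^2(1+v_d\Lambda^d)}{2\ell+1}.$$
Letting $n$, $\ell$ and $\Lambda$ tend to infinity in that order shows that $\langle\sigma_nF\rangle\to0$.

Removing the cutoff $|w|\le M$ costs at most $C/M$. Thus $\langle\sigma_nF_{g_n^{\rm hi}}\rangle\to0$ for every $K$. Together with (2), this proves (i).

**Step 5: proof of (ii).** Fix $t$. Let $\bar w_n$ be the conditional mean of $w$ given $x+\Theta_tw$, under the finite measure $[\,\cdot\,]_n$. Part (i), applied to the direction of $\bar w_n$, gives $[|\bar w_n|]_n\to0$. Moreover,
$$[|\bar w_n|^2]_n=[\bar w_n\cdot w]_n\le M[|\bar w_n|]_n+C\,[|w|^21_{|w|>M}]_n^{1/2}.$$
Since the costs converge to the cost of $m$, the last bracket tends to $\langle m|w|^21_{|w|>M}\rangle$. Letting $M\to\infty$ shows that $[|\bar w_n|^2]_n\to0$.

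The integrand in (ii) is at least $[|D_t^{-1}w|^2]_n-[|D_t^{-1}\bar w_n|^2]_n$. Its lower limit is therefore at least $\langle m|D_t^{-1}w|^2\rangle$. Diagonalizing $H$ shows that $\int_0^1D_t^{-2}dt=\mathrm{Id}$, so Fatou's lemma proves (ii). ∎

### A.3 Proof of Theorem 4.1

**Notation.** Put $h=k^{-1/d}$ and $I=I(q_0,q_1)$. Choose a proper, lower semicontinuous convex function $\varphi$ with $\operatorname{supp}q^*\subset\partial\varphi$, and define
$$c(x,y)=2\big(\varphi(x)+\varphi^*(y)-x\cdot y\big)\ge0.$$
Both potentials are integrable, because they have affine lower bounds and sum to $x\cdot y$ under $q^*$. The cost $c$ vanishes under $q^*$ and differs from $|x-y|^2$ by a function of $x$ plus a function of $y$. Hence BatchOT minimizes the total $c$-cost, and $\Delta_k=\mathbb E\,c(x_0,x_1)$.

**Proof structure.** App. A.3.1 describes the problem at scale $h$. In App. A.3.2 we prove $\limsup h^{-2}\Delta_k\le\beta_dI$, and in App. A.3.3 we prove $\liminf h^{-2}\mathcal L_k\ge\beta_dI$. By Lemma 3.1, these two inequalities give the whole theorem.

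#### A.3.1 Local coordinates

Let $a=(\mathrm{id}+\partial\varphi)^{-1}$ and $b=\mathrm{id}-a$. These maps are monotone and 1-Lipschitz, and $b=\nabla\Phi$ for the Moreau envelope $\Phi=\varphi\circ a+|b|^2/2$. Each point $(x,y)\in\partial\varphi$ equals $(a(z),b(z))$ with $z=x+y$.

Let $\rho$ be the law of $x+y$ under $q^*$, and let $r$ be the density of its absolutely continuous part. We realize the batches as $(a(z_i))_{i\le k}$ and $(b(z_i'))_{i\le k}$, where all $z_i,z_i'$ are independent with law $\rho$.

Direct calculation gives
$$c(a(z),b(z'))+c(a(z'),b(z))=2(a(z)-a(z'))\cdot(b(z)-b(z'))\le\tfrac12|z-z'|^2\tag{5}$$
and
$$c(a(z),b(z'))=2\big[\Phi(z)-\Phi(z')-b(z')\cdot(z-z')\big]-|b(z)-b(z')|^2.$$
At almost every $z$, the matrices $A=Da(z)$ and $B=\mathrm{Id}-A$ exist and are symmetric positive semidefinite. At such a point, the last identity and $B-B^2=AB$ imply that, locally uniformly in $(u,v)$,
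$$h^{-2}c\big(a(z+hu),b(z+hv)\big)\to(v-u)^\top AB\,(v-u).\tag{6}$$

Let $\Omega=\{r>0,\ \det AB>0\}$, with a null set carrying the singular part of $\rho$ removed. For $z\in\Omega$, define
$$\gamma=r^{-2/d}(\det AB)^{1/d},\qquad H=BA^{-1},\qquad P_R=\gamma^{-1/2}(AB)^{1/2}Q_R,$$
$$\mathbf x(u)=a(z)+h\sqrt\gamma\,H^{-1/2}u,\qquad\mathbf y(v)=b(z)+h\sqrt\gamma\,H^{1/2}v.$$
Then $|P_R|=rR^d$, $\mathbf x(P_R)=a(z)+hAQ_R$ and $\mathbf y(P_R)=b(z)+hBQ_R$.

**Lemma A.3.** *We have $I=\int r^{1-2/d}(\det AB)^{1/d}dz=\int_\Omega r\gamma\,dz$. For almost every $z\in\Omega$ and all $R,\varepsilon>0$, the following hold for large $k$.*

*(a) The batches, read in the charts $\mathbf x,\mathbf y$ and restricted to $P_R$, have law within total variation $\varepsilon$ of that of $(X\cap P_R,Y\cap P_R)$.*

*(b) For $u,v\in P_R$, we have $\big|c(\mathbf x(u),\mathbf y(v))/(\gamma h^2)-|v-u|^2\big|\le\varepsilon$.*

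*(c) If $a(z')\in\mathbf x(P_R)$, then $z'\in z+hQ_{R+1}$.*

*Proof.* Fix $z\in\Omega$. For a unit vector $\theta$, the function $s\mapsto\theta\cdot(a(z+s\theta)-a(z))$ is nondecreasing. It equals $s\,\theta^\top A\theta+o(s)$ near zero, uniformly in $\theta$. Hence
$$|a(z')-a(z)|\ge c_z\min(|z'-z|,1)\quad\text{for all }z',$$
with $c_z>0$. By differentiability, $a(z')=a(z)+hAu$ with $u$ bounded then forces $z'=z+hu+o(h)$. This proves (c), and the same reasoning applies to $b$.

In particular, $a^{-1}(a(z))=\{z\}$ for $z\in\Omega$. By the area formula, the restriction of $q_0$ to $a(\Omega)$ has density $r/\det A$, and null subsets of $a(\Omega)$ have null preimages. Likewise, $q_1$ has density $r/\det B$ on $b(\Omega)$.

Outside $\Omega$, the measure $\rho$ is carried by a Lebesgue null set together with $\{\det A=0\}$ and $\{\det B=0\}$. Each of these has a null image under $a$ or under $b$. So $f_0(a(z))f_1(b(z))=\infty$ for $\rho$-almost every $z\notin\Omega$. This proves the formula for $I$.

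For almost every $z\in\Omega$, Lebesgue differentiation applies to $q_0$ at $a(z)$ and to $q_1$ at $b(z)$. The rescaled intensity measures then converge in total variation on $P_R$. Their limiting densities are
$$\frac r{\det A}\,\gamma^{d/2}(\det H)^{-1/2}=1,\qquad\frac r{\det B}\,\gamma^{d/2}(\det H)^{1/2}=1.$$
Poisson approximation of the binomial counts gives (a).

The boundary of a convex set is null. So for almost every $z\in\Omega$, the points $a(z)$ and $b(z)$ are interior to the domains of $\varphi$ and $\varphi^*$. All nearby points have subgradients and thus lie in the ranges of $a$ and $b$. Now (b) follows from (6) and the first paragraph. ∎

#### A.3.2 Upper bound on the minibatch bias

**Theorem A.4.** *Under the hypotheses of Theorem 4.1, $\limsup_kh^{-2}\Delta_k\le\beta_dI<\infty$.*

We use the following lemma, proved in App. A.3.4.

**Lemma A.5.** *Let $\Sigma$ be positive semidefinite. Let $N_{r,\Sigma}(R)$ be the expected least cost of a maximum matching between two independent Poisson processes of intensity $r$ in $Q_R$, with edge cost $w^\top\Sigma w$. Then*
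$$\limsup_{R\to\infty}R^{-d}N_{r,\Sigma}(R)\le\beta_d\,r^{1-2/d}(\det\Sigma)^{1/d}.$$

*Proof of Theorem A.4.* Fix $R$ and assume $Rh\le1$. We construct a matching of the $z_i$ with the $z'_j$, using a uniformly shifted grid of side $Rh$.

*Within cells.* In each cell, take a maximum matching of least $c$-cost. Let $R^dh^2V_h(z)$ be its expected cost for the cell $z+hQ_R$. Averaging over the shift, the expected total is $kh^2\int V_h$.

Condition on the two counts in a cell and apply (5), (1) and Jensen's inequality. This gives
$$V_h\le C\rho_h^{1-2/d},\qquad\rho_h(z)=\frac{\rho(z+hQ_R)}{(hR)^d},$$
with $C$ independent of $R$. The $\rho_h$ are probability densities with bounded $p$-th moments. By Hölder's inequality, for every Borel set $E$,
$$\int_E\rho_h^{1-2/d}\le C\Big(\int_E(1+|z|)^{-p(d-2)/2}dz\Big)^{2/d}.$$
Since $p(d-2)/2>d$, the functions $V_h$ are uniformly integrable and tight. The same estimate gives $r^{1-2/d}\in L^1$, so $I<\infty$.

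At almost every $z$, the points $(z_i-z)/h$ and $(z_j'-z)/h$ in $Q_R$ converge in total variation to independent Poisson processes of intensity $r(z)$. Edge costs converge by (6). The rescaled matching cost is at most $CR^2$ times a count with bounded second moment. Therefore
$$V_h(z)\to R^{-d}N_{r,AB}(R)\le Cr^{1-2/d}.$$
Vitali's theorem in $h$, followed by the reverse Fatou lemma in $R$ and Lemma A.5, gives
$$\limsup_{R\to\infty}\ \lim_{h\to0}\int V_h\le\beta_dI.$$

*Leftover points.* Group the cells into nested grids of sides $s=3^jRh$, each having a central cube concentric with the cell that contains the origin. At each level, match as many remaining points as possible within each cube. Every point is eventually matched.

After a cube $Q$ has been treated, it has $|n_Q-n'_Q|$ unmatched points, where $n_Q,n_Q'$ are its original counts. By (5), pairs formed at the next level cost at most $Cs^2$ each.

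The hypotheses let us choose $\theta\in(2/d,1/2]$ with $p(1-\theta)>d\theta$. Then
$$\mathbb E|n_Q-n_Q'|\le\min\big(2k\rho(Q),\sqrt{2k\rho(Q)}\big)\le2(k\rho(Q))^{1-\theta}.$$
The batches have equal size, so the imbalance of the central cube is at most the sum of the other imbalances. Summing over the noncentral cubes, Hölder's inequality gives
$$\sum_Q\rho(Q)^{1-\theta}\le C\Big(\sum_Q(1+\operatorname{dist}(0,Q))^{-p(1-\theta)/\theta}\Big)^{\theta}\le Cs^{-d\theta}.$$
For $s\le1$, the last step is an integral comparison. For $s>1$, it uses that noncentral cubes are at distance at least $s/3$ from the origin.

The expected cost of the leftover points is thus at most
$$Ck^{1-\theta}\sum_{j\ge0}(3^jRh)^{2-d\theta}\le Ckh^2R^{2-d\theta}.$$
Hence $h^{-2}\Delta_k\le\int V_h+CR^{2-d\theta}$. Let $k\to\infty$ and then $R\to\infty$. ∎

#### A.3.3 Lower bound on the Joint CFM objective

**Theorem A.6.** *Under the hypotheses of Theorem 4.1, $\liminf_kh^{-2}\mathcal L_k\ge\beta_dI$.*

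*Proof.* Start from a subsequence realizing the lower limit. Choose $k_n$ in it so large that Lemma A.3(a)–(c), with $R=n$ and $\varepsilon=1/n$, fail on a subset of $\Omega$ of $\rho$-measure at most $2^{-n}$. By Borel–Cantelli, at almost every $z\in\Omega$ they hold for all large $n$. From now on $k=k_n$.

Let $y_i$ be the BatchOT partner of $a(z_i)$, and set
$$J_n(z)=\frac1{(n+1)^dh^2}\,\mathbb E\sum_{i=1}^k1\{z_i\in z+hQ_{n+1}\}\,c(a(z_i),y_i).$$
Define $J_n'$ in the same way, with $c(x,y)$ replaced by $\int_0^1|y-x-u^k_t((1-t)x+ty)|^2dt$. Since $kh^d=1$,
$$\int J_n=h^{-2}\Delta_k,\qquad\int J_n'=h^{-2}\mathcal L_k.\tag{7}$$

*Local matchings.* Fix a point $z\in\Omega$ as above. By (a), couple the rescaled batches in $P_n$ with a Poisson pair so that they agree with probability at least $1-1/n$. When they agree, let $\sigma_n$ consist of the BatchOT pairs with both endpoints in $P_n$. Otherwise, let $\sigma_n$ be empty. By (b) and (c),
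$$[|w|^2]_n\le(1+1/n)^d\,\frac{J_n(z)}{r\gamma}+\frac1n.\tag{8}$$

We claim that $[1]_n\to1$ along any subsequence on which $J_n(z)$ is bounded. Let $M\ge2$, and let $u\in P_n$ be at distance more than $M$ from $\partial P_n$. By (b), the convex function $v\mapsto c(\mathbf x(u),\mathbf y(v))/(\gamma h^2)$ is at most $1$ at $u$ and at least $M^2-1$ on the sphere $|v-u|=M$. It is therefore at least $M^2-1$ outside that sphere.

It follows that the expected number of such source points with partner outside $P_n$ is at most $(n+1)^dJ_n(z)/(\gamma(M^2-1))$. The boundary layer contains $o(|P_n|)$ points on average. By Cauchy–Schwarz, failure of the coupling also loses only $o(|P_n|)$ points. Letting $M\to\infty$ proves the claim.

*Almost every window is nearly optimal.* Proposition 3.2 and (8) now give
$$\liminf_nJ_n\ge J:=\beta_d\,r\gamma\,1_\Omega\quad\text{almost everywhere}.$$
By dominated convergence, $\int(J-J_n)_+\to0$. Theorem A.4 and (7) give $\limsup\int J_n\le\beta_dI=\int J$. Hence $J_n\to J$ in $L^1$, and almost everywhere along a further subsequence. Along it, for almost every $z\in\Omega$, we have $[1]_n\to1$ and $[|w|^2]_n\to\beta_d$.

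*The loss in a window.* Put $w=v-u$ and $\zeta=u+\Theta_tw$, with $D_t,\Theta_t$ as in Proposition 3.2(ii). Then
$$
\begin{aligned}
(1-t)\mathbf x(u)+t\mathbf y(v)&=(1-t)a(z)+tb(z)+h\sqrt\gamma\,D_t\zeta,\\
\mathbf y(v)-\mathbf x(u)&=b(z)-a(z)+h\sqrt\gamma\,\big((H^{1/2}-H^{-1/2})\zeta+D_t^{-1}w\big).
\end{aligned}
$$
The regression residual of this pair therefore has the form $h\sqrt\gamma\,D_t^{-1}(w-g_n(t,\zeta))$, for a deterministic Borel field $g_n$. By (c),
$$J_n'(z)\ge\frac{\gamma|P_n|}{(n+1)^d}\int_0^1\big[\,|D_t^{-1}(w-g_n(t,\zeta))|^2\,\big]_n\,dt.$$
Proposition 3.2(ii) yields $\liminf J_n'\ge J$ almost everywhere. Fatou's lemma and (7) finish the proof. ∎

#### A.3.4 Proof of Lemma A.5

By scaling, take $r=1$; the case $r=0$ is trivial. By monotonicity in $\Sigma$, take $\Sigma$ positive definite. Apply the volume-preserving map $(\det\Sigma)^{1/(2d)}\Sigma^{-1/2}$ to an optimal factor plan, and average the result with its image under $x\mapsto-x$. This gives a factor plan $m$ of mass one with
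$$\langle m\,w^\top\Sigma w\rangle=\beta_d(\det\Sigma)^{1/d},\qquad\langle mw\rangle=0.$$

**Cutoff.** Fix $\eta\in(0,1/2)$. Choose a smooth $\chi$, supported in the interior of $Q_1$, with $0\le\chi\le1-\eta$ and $\int_{Q_1}(1-\chi)\le2\eta$. Put $\chi_R=\chi(\cdot/R)$ and $\kappa=(1-\chi_R)1_{Q_R}$.

The weights $m(x,y)\min(\chi_R(x),\chi_R(y))$ have expected cost at most $\beta_d(\det\Sigma)^{1/d}R^d$. Viewing $X,Y$ as counting measures, the mass left unmatched in $Q_R$ is $\kappa X+\mu$ and $\kappa Y+\mu'$, where
$$\mu\{x\}=\sum_ym(x,y)(\chi_R(x)-\chi_R(y))_+,\qquad\mu'\{y\}=\sum_xm(x,y)(\chi_R(y)-\chi_R(x))_+.$$
The two totals differ by $|X\cap Q_R|-|Y\cap Q_R|$. Add uniform mass on $Q_R$ to the lighter side to equalize them, and call the resulting measures $\nu,\nu'$.

Any coupling of $\nu$ and $\nu'$, with the part carrying the added mass deleted, completes our weights to a fractional maximum matching. By integrality of the bipartite matching polytope, this is a mixture of maximum matchings. It remains to bound $W_2^2(\nu,\nu')$.

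Partition $Q_R$ dyadically into cells of side $K\in[R^{1/4},2R^{1/4})$. Let $\lambda=\sum_{x\in X}\kappa(x)/\int\kappa$, and define $\lambda'$ likewise for $Y$. Let $\mathcal E$ be the event that $\lambda,\lambda'\ge1/2$ and that every cell has at most $2K^d$ points of each process. By Poisson tail bounds, $\mathbb P(\mathcal E^c)$ decays faster than any power of $R$. Any matching costs at most $CR^2|X\cap Q_R|$, so $\mathcal E^c$ contributes $o(1)$.

**Smoothing.** The measure $\kappa X$ is the conditional mean, given $X$, of a thinning of $X$ with intensity $\kappa$. Applying (1) to the thinning and using convexity gives
$$\mathbb E\,W_2^2(\kappa X,\lambda\kappa\,dx)\le C\eta^{1-2/d}R^d.$$
Let $\ell(x)=\sum_ym(x,y)|w|$. Then $\mu\{x\}\le C_\chi\ell(x)/R$, and $\ell^2$ has finite intensity by Jensen's inequality. Replacing $\mu$ by its cellwise averaged density $\bar\mu$ thus has expected cost $O(K^2R^{d-1})=o(R^d)$. Treat $\kappa Y$ and $\mu'$ in the same way.

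On $\mathcal E$, the two smoothed densities are at least $\eta/2$ on $Q_R$. Their difference $\Psi$ has integral zero. It equals $\bar\mu-\bar\mu'+\Psi_0$, where $\Psi_0$ consists of $(\lambda-\lambda')\kappa$ and the added uniform mass. The Poisson variance formula gives $\mathbb E\|\Psi_0\|_2^2\le C/\eta$.

Apply the Benamou–Brenier formula to the linear interpolation of the two densities. It bounds their squared Wasserstein distance by $(2/\eta)\|\Psi\|_{-1}^2$, where $\|\Psi\|_{-1}=\sup\{\int\Psi f:\|\nabla f\|_{L^2(Q_R)}\le1\}$. For dyadic $\varepsilon$, let $\Psi^\varepsilon$ be the average of $\Psi$ over the dyadic cubes of side $\varepsilon R$. Poincaré's inequality on these cubes and on $Q_R$ gives
$$\|\Psi\|_{-1}\le C\varepsilon R\|\Psi\|_2+CR\|\Psi^\varepsilon\|_2.\tag{9}$$

**Cancellation.** On $\mathcal E$, Cauchy–Schwarz gives, for every union $V$ of cells,
$$\Big(\frac{R\,\mu(V)}{|V|}\Big)^2\le\frac{C_\chi}{|V|}\sum_{x\in X\cap V}\ell(x)^2,\tag{10}$$
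and similarly for $\mu'$. Summing over single cells yields $R^2\,\mathbb E[1_{\mathcal E}\|\Psi\|_2^2]\le C_\chi R^d$.

Next, $R(\chi_R(y)-\chi_R(x))$ differs from $\nabla\chi(x/R)\cdot w$ by at most $C_\chi|w|\min(1,|w|/R)$, and the same holds with $\nabla\chi(y/R)$. Since $m$ is a factor of a Poisson pair, the mean ergodic theorem applies with deterministic limits. Approximating $\nabla\chi$ by step functions, we obtain for each fixed dyadic cube $U\subset Q_1$, in probability,
$$R^{1-d}\mu(RU)\to\int_U\langle m(-\nabla\chi(s)\cdot w)_+\rangle\,ds,\qquad R^{1-d}\mu'(RU)\to\int_U\langle m(\nabla\chi(s)\cdot w)_+\rangle\,ds.$$
These limits agree because $\langle mw\rangle=0$. For $V=RU$, the right side of (10) converges in $L^1$ and is thus uniformly integrable. Hence $R^2\,\mathbb E[1_{\mathcal E}\|\Psi^\varepsilon\|_2^2]=o(R^d)$ for fixed $\varepsilon$.

Letting $R\to\infty$ and then $\varepsilon\to0$ in (9) gives $\mathbb E[1_{\mathcal E}\|\Psi\|_{-1}^2]=o(R^d)$. By the triangle inequality,
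$$N_{1,\Sigma}(R)\le\beta_d(\det\Sigma)^{1/d}R^d+C_\Sigma\,\eta^{1-2/d}R^d+o(R^d).$$
Let $\eta\to0$. ∎

### A.4 Proof of Proposition 4.2

When $q_0=q_1$, we have
$$S_k+T_k=\int_0^1\mathbb E|\dot\psi_t|^2dt\ge\int_0^1\mathbb E|\psi_t-\psi_0|^2dt\ge\int_0^1\mathbb E\operatorname{dist}(x_t,\operatorname{supp}q_0)^2dt.\tag{11}$$

(a) Let $q_0$ be uniform on two unit balls whose centers are at distance six. The two batch counts in one ball differ by at least $c\sqrt k$ on average, so at least that many pairs join different balls. Each such pair is at distance at least $1/2$ from the support when $|t-1/2|\le1/12$. Now apply (11).

(b) In a bounded region, choose cubes $U_j$, $j\ge1$, of sides $l_j$, whose concentric triples are disjoint. Divide $U_j$ into $n_j^d$ cells of side $s_j=l_j/n_j$. Spread mass $2^{-j}$ uniformly over the balls of radius $s_j/10$ at the cell centers.

For $k_j=2^jn_j^d$, each of these balls has mass $1/k_j$. With probability bounded below, it contains more source than target points, and then some matched segment leaves it. The $s_j/10$-neighborhoods of the balls have diameter $2s_j/5$ and are separated by at least $3s_j/5$. So at least a third of the part of this segment inside the concentric double of $U_j$ is at distance at least $s_j/10$ from the support. That part is either the whole segment or has length at least $l_j/2$.

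By (11),
$$S_{k_j}+T_{k_j}\ge c\,2^{-j}l_js_j^2\ge c\,2^{-j}l_j^3\,k_j^{-2/d},$$
with $c$ independent of all the $n_i$. Choose $n_j$ so large that $\varepsilon_{k_j}\le c\,2^{-j}l_j^3$.

(c) Pick $p'\in(p,2d/(d-2))$, and give the point $(4^j,0,\dots,0)$, $j\ge1$, mass proportional to $4^{-jp'}$. For $k=\lceil4^{jp'}\rceil$, with probability bounded below some pair leaves the $j$-th atom. This pair spends a fixed fraction of its time at distance at least $c4^j$ from the support. By (11), $S_k+T_k\ge ck^{2/p'-1}$, and $2/p'-1>-2/d$. ∎
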